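\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{df}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\UU}{\mathrm{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\su}{\mathfrak{su}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fs}{\mathfrak{s}}

\title{Half of the Rotation Group Is Necessary and Sufficient\\
for Universal Approximation by $\SE(d)$-CNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

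\begin{document}
\maketitle

\begin{abstract}
A group convolutional neural network (CNN) gains expressive power by lifting a signal from its domain $G/H$ to a larger space $G/K$, and its cost grows with the dimension of the fiber $H/K$. General universal approximation theorems lift to the whole group. This paper determines how small the fiber can be for the group $\SE(d)$ of rigid motions. For every $d\ge2$ other than $7$ and $9$, deep $\SE(d)$-CNNs with fibers of dimension at most $D$ approximate all continuous equivariant maps between scalar signals if and only if
\[
D\ \ge\ \max\Big\{d-1,\ \tfrac{d(d-1)}2-\lfloor d/2\rfloor^2\Big\}.
\]
The second term is the dimension of the twistor space $\SO(d)/\UU(\lfloor d/2\rfloor)$, asymptotically half that of the rotation group. Below the threshold, every network commutes with reflections, whatever its depth and width. Sufficiency rests on a theorem for general locally compact groups with compact stabilizers: a fiber is large enough as soon as its functions contain every irreducible representation of the stabilizer.
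\end{abstract}

%--------------------------------------------
\section{Introduction}

A universal approximation theorem is the basic guarantee that a class of neural networks is large enough for its task. For fully-connected networks, one hidden layer with any continuous non-polynomial activation function suffices \cite{leshno}. For networks that must respect a symmetry, the answer depends on one more design choice, namely the spaces on which the hidden features live.

Consider signals on $\R^d$ and the group $\SE(d)$ of translations and rotations. An equivariant CNN that keeps its hidden features on $\R^d$ can only use radial filters. To use oriented filters, one lifts the signal to $\R^d\times Y$, where $Y=\SO(d)/K$ is a space of orientations that we call the \emph{fiber}. The largest choice $Y=\SO(d)$ removes all constraints on the filters, and universality is then inherited from fully-connected networks. This choice is expensive. A grid of mesh $\delta$ on a $D$-dimensional fiber has on the order of $\delta^{-D}$ points per position, and $\dim\SO(d)=d(d-1)/2$.

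Kumagai and Sannai \cite{ks} studied universality of group CNNs between function spaces, with $\SE(d)$ as a main example. They closed by asking for architectures that remain usable when the group has high dimension. We take up the following form of their question: \emph{what is the least fiber dimension at which group CNNs are still universal?} For $\SE(d)$ we give the exact answer in all dimensions except $7$ and $9$. About half of the dimensions of the rotation group can be discarded, and no more.

\subsection{Related Works}

\textbf{Group convolution.}
Group CNNs were introduced in \cite{cw} and developed on homogeneous spaces in \cite{kt,cgw}. Finzi et al.\ \cite{lieconv} treat their discretization on Lie groups. Bekkers et al.\ \cite{bekkers} propose the position--orientation space $\R^d\times S^{d-1}$ as a cheaper substitute for $\SE(d)$ and work it out for $d=2,3$.

\textbf{Universal approximation on the whole group.}
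Universality is known for hidden layers carrying the regular representation \cite{ravanbakhsh,sonoda}, and Yarotsky \cite{yarotsky} gave a universal $\SE(2)$-equivariant model. The conversion theorem of \cite{ks} turns a fully-connected network into a group CNN. Its proof places the hidden layers on copies of $G/H_{\cT}$, where $H_{\cT}$ is the stabilizer in the output space, and uses a kernel of the form $w(g^{-1}s)$ with $g\in G/H_{\cT}$. This expression is well defined only if $w$ is $H_{\cT}$-invariant. The difficulty disappears when the hidden layer is placed on $G$ and the output is averaged over $H_{\cT}$. Some enlargement is unavoidable: for $\SE(d)$ acting on $\R^d$, the hidden spaces in that proof have one-point fibers, and Theorem~\ref{thm:lower} shows that small fibers cannot be universal.

\textbf{Smaller hidden spaces.}
For finite point clouds in $\R^3$, Dym and Maron \cite{dm} proved universality of tensor field networks, and Gasteiger et al.\ \cite{gemnet} showed that features on $S^2$ can replace features on $\SO(3)$. These are the closest precedents for our upper bound, and the idea of building a polynomial one factor per layer is found in \cite{dm}. Multiplication by scalar fields is the gated nonlinearity of \cite{weiler}; for finite-dimensional representations it is not universal in general \cite{emlp}. For finite groups, Pacini et al.\ \cite{pacini1,pacini2} study how depth and hidden representations limit approximation. Maron et al.\ \cite{maron} showed that tensor networks of low order for the alternating group are invariant under the whole symmetric group. Our lower bound exploits an unintended symmetry of the same kind, for all fibers below the threshold at once. We know of no earlier determination of the least fiber dimension for general $d$.

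\textbf{Tools from representation theory.}
A space whose functions contain each irreducible representation once is called a model \cite{bgg}. That $\SO(2m+1)/\UU(m)$ is a model is classical \cite{kramer}. We also use the formulas of Gelfand and Tsetlin \cite{gt}. Descriptions of large subgroups of $\SO(d)$, such as Lemma~\ref{lem:large}, are standard in the theory of transformation groups \cite{hsiang}; we prove the version we need.

\subsection{Paper Organization and Our Contributions}

Section~\ref{sec:spaces} introduces fibers and twistor spaces. Section~\ref{sec:nn} defines the networks and states the reduction theorem, which for a general group replaces the stabilizer by any fiber containing all of its irreducible representations. Section~\ref{sec:uat} gives the main result, the exact threshold for $\SE(d)$. In odd dimensions the reduction theorem attains the threshold directly. In even dimensions it does not, and a second argument uses gradients of the input to steer the kernels. Section~\ref{sec:conclusion} lists what remains open. The proofs are in the appendices.

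%--------------------------------------------
\section{Group Equivariance and Hidden Spaces}\label{sec:spaces}

\subsection{Preliminaries}

\textbf{Signals.}
Let $G$ be a second countable locally compact group, $H$ a compact subgroup, and $\cS=G/H$. Inputs belong to $\cC_0(\cS)$, the continuous real functions vanishing at infinity, with the supremum norm. The group acts by $(g\cdot x)(s)=x(g^{-1}s)$. A map $F$ between spaces of functions is \emph{equivariant} if $F[g\cdot x]=g\cdot F[x]$ for all $g$ and $x$.

\textbf{Lifted spaces.}
For a closed subgroup $K\leqslant H$, we call $G/K$ the \emph{lifted space} with \emph{fiber} $H/K$. It carries a $G$-invariant measure, the image of the left Haar measure. For $G=\SE(d)$ and $H=\SO(d)$, the lifted spaces are $\R^d\times Y$ with $Y=\SO(d)/K$. Every compact subgroup of $\SE(d)$ fixes a point, so these are all the homogeneous spaces of $\SE(d)$ with compact stabilizers.

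\subsection{Complete Fibers and Twistor Spaces}

\begin{df}[Complete Fiber]
The fiber $H/K$ is complete if every irreducible representation of $H$ has a nonzero $K$-fixed vector, or equivalently occurs in $L^2(H/K)$.
\end{df}

The \emph{twistor space} of $\R^d$ is $\SO(d)/\UU(\lfloor d/2\rfloor)$, of dimension
\[
\tau(d):=\tfrac{d(d-1)}2-\lfloor d/2\rfloor^2 .
\]
For $d=3$ it is $S^2$. For even $d$, the orthogonal maps $J$ with $J^2=-1$ form two orbits $Y_+$ and $Y_-$ under conjugation by $\SO(d)$, one for each orientation. Each is a twistor space.

\begin{prp}[\cite{kramer}]\label{prp:model}
Every irreducible representation of $\SO(2m+1)$ has a one-dimensional space of $\UU(m)$-fixed vectors. In particular, the twistor space of $\R^d$ is complete when $d$ is odd.
\end{prp}

We recall the short proof in Appendix~\ref{app:rep}, where its details are needed.

%--------------------------------------------
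\section{Group Convolutional Neural Networks}\label{sec:nn}

\subsection{Networks with Prescribed Fibers}

Throughout, $\rho:\R\to\R$ is a fixed continuous function that is not a polynomial.

\begin{df}[Group Convolution]
A convolution from a lifted space $X$ to a lifted space $X'$ is an operator
\[
C[u](t)=\int_X v(t,s)\,u(s)\,ds,
\]
where $v:X'\times X\to\R$ is continuous and $G$-invariant, and each $v(t,\cdot)$ has compact support.
\end{df}

\begin{df}[Group CNN]
A layer takes finitely many channels $u_i$, each a function on a lifted space, to finitely many channels $\sum_iC_{ji}[u_i]+b_j$, where the $C_{ji}$ are convolutions and $b_j\in\R$. A $G$-CNN is a composition
\[
\Phi=A_L\circ\rho\circ A_{L-1}\circ\cdots\circ\rho\circ A_1
\]
of layers, with $\rho$ applied pointwise, one input channel on $\cS$ and one output channel. Its hidden fibers are the fibers of all other channels.
\end{df}

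Every $G$-CNN is equivariant. We place no bound on the depth or the number of channels.

\begin{df}[Universality]
Let $\cT$ be a lifted space. A set of fibers is universal for outputs on $\cT$ if, for every continuous equivariant $F:\cC_0(\cS)\to\cC_0(\cT)$, every compact $E\subset\cC_0(\cS)$ and every $\epsilon>0$, some $G$-CNN $\Phi$ with hidden fibers in this set satisfies
\[
\sup_{x\in E}\|F[x]-\Phi[x]\|_\infty<\epsilon .
\]
When $\cT=\cS$ we simply call the set universal.
\end{df}

\subsection{Reduction Theorem}

\begin{thm}[Reduction Theorem]\label{thm:reduction}
A single complete fiber $H/K$ is universal for outputs on every lifted space.
\end{thm}

The proof is in Appendix~\ref{app:reduction}. Completeness allows a function on $G$ that is band-limited along $H$ to be stored linearly in finitely many functions on $G/K$. This storage does not commute with $\rho$, so a network on $G$ cannot be simulated layer by layer. It does commute with multiplication by functions on $\cS$. Alternating convolutions with such multiplications produces every polynomial in samples of the input.

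\textbf{Applicable Cases.}
The group need not be compact, connected or unimodular.
\begin{itemize}
\item \textbf{Whole Group.} The fiber $H$ itself is always complete.
\item \textbf{Euclidean Group.} For odd $d$, the twistor space is universal for $\SE(d)$. For $d=3$ the hidden space is $\R^3\times S^2$.
\item \textbf{Rotation and Lorentz Groups.} The same holds for $\SO(d+1)$ on $S^d$ and for $\SO^+(d,1)$ on hyperbolic $d$-space, since $H=\SO(d)$ in both cases.
\item \textbf{Unitary Stabilizers.} If $H=\mathrm{SU}(2m+1)$, then $H/\mathrm{Sp}(m)$ is complete \cite{kramer}. Its dimension is again about half of $\dim H$.
\end{itemize}

\textbf{Inapplicable Cases.}
For even $d$ the twistor space is not complete, because $\UU(d/2)$ fixes no nonzero vector of $\R^d$. In fact the stabilizer of any vector acts transitively on $Y_\pm$. Hence, in an $\SE(d)$-CNN that uses only these fibers, every channel is constant along the fiber. Theorem~\ref{thm:even} shows that adding the small fiber $S^{d-1}$ restores universality.

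%--------------------------------------------
\section{Universal Approximation Theorems for Rigid Motions}\label{sec:uat}

From now on $G=\SE(d)$ and $\cS=\R^d$ unless stated otherwise. Put
\[
D_d:=\max\{d-1,\tau(d)\}.
\]
This equals $\tau(d)$ except for $d=2,4$.

\begin{thm}[Least Fiber Dimension]\label{thm:main}
Let $d\ge2$ and $d\notin\{7,9\}$. The set of all fibers of dimension at most $D$ is universal if and only if $D\ge D_d$. For $d=7,9$ the condition $D\ge D_d$ is still sufficient.
\end{thm}

\begin{center}
\begin{tabular}{lccccccccc}
\toprule
$d$ & 2 & 3 & 4 & 5 & 6 & 8 & 10 & 11 & 12\\
\midrule
$\dim\SO(d)$ & 1 & 3 & 6 & 10 & 15 & 28 & 45 & 55 & 66\\
$D_d$ & 1 & 2 & 3 & 6 & 6 & 12 & 20 & 30 & 30\\
\bottomrule
\end{tabular}
\end{center}

The next two subsections give the two directions.

\subsection{Universal Approximation at the Threshold}

For odd $d$, sufficiency follows from Proposition~\ref{prp:model} and Theorem~\ref{thm:reduction}. For $d=2$ it follows from Theorem~\ref{thm:reduction} with the fiber $\SO(2)$. The remaining case is the following.

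\begin{thm}[Universal Approximation in Even Dimension]\label{thm:even}
Let $d\ge4$ be even. The set consisting of the one-point fiber, $S^{d-1}$, $Y_+$ and $Y_-$ is universal.
\end{thm}

The proof, in Appendix~\ref{app:even}, has three steps. First, conjugating a convolution by a rapidly oscillating function of the input yields a kernel that depends on one gradient direction. Second, a non-radial input supplies two independent gradient directions at a dense set of points. On the twistor space, kernels that depend on one direction at a time, together with pointwise products, generate all operators commuting with the common stabilizer $\SO(d-2)$. Third, one orbit of this stabilizer in $Y_+$ is the twistor bundle over the odd-dimensional sphere $S^{d-3}$. Its fiber is complete, so the argument of Theorem~\ref{thm:reduction} can be run inside $Y_+$ at a single position.

\subsection{Failure below the Threshold}

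\begin{thm}[Unintended Reflection Symmetry]\label{thm:lower}
Let $d\ge2$ and $d\notin\{7,9\}$. Every $\SE(d)$-CNN with output on $\R^d$ whose hidden fibers have dimension less than $D_d$ is equivariant under the full Euclidean group $\mathrm E(d)$. Moreover, there are a Lipschitz $\SE(d)$-equivariant map $F$ and a set $E$ of two inputs such that every such network $\Phi$ satisfies
\[
\max_{x\in E}\|F[x]-\Phi[x]\|_\infty\ \ge\ \max_{x\in E}\|F[x]\|_\infty\ >\ 0 .
\]
\end{thm}

On this task no network below the threshold does better than the zero map. The proof is in Appendix~\ref{app:lower}. Apart from exceptional fibers in dimensions $4$ and $8$, it shows that any two hidden points are fixed by a common reflection, so that no invariant function of a pair of points detects orientation. The obstruction therefore also applies to nonlinear message passing and attention based on such functions. The fiber $S^{d-1}$ is subject to it for every $d\ge4$. Thus position--orientation space alone is universal for $\SE(d)$ exactly when $d\le3$.

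The same argument works in the other geometries of constant curvature.

\begin{cor}\label{cor:curved}
Let $d\ge3$ be odd and $d\notin\{7,9\}$. For $\SO(d+1)$ acting on $S^d$, and for $\SO^+(d,1)$ acting on hyperbolic $d$-space, the set of fibers of dimension at most $D$ is universal if and only if $D\ge(d^2-1)/4$.
\end{cor}

%--------------------------------------------
\section{Conclusion}\label{sec:conclusion}

A group CNN does not need the whole stabilizer as its fiber; any fiber containing all irreducible representations will do. For rigid motions, twistor spaces cut the fiber dimension roughly in half. For $d\notin\{7,9\}$ the resulting dimension is optimal, because smaller fibers cannot distinguish a signal from its mirror image. In particular, no choice of fibers gives universal $\SE(d)$-CNNs with subquadratic fiber dimension.

Several questions remain. We have not determined the threshold for $d=7$ and $d=9$, where the subgroups $G_2$ and $\mathrm{Spin}(7)$ escape our lower bound. We have not considered hidden spaces with non-compact stabilizers, such as spaces of affine subspaces. Finally, our results concern dimension and give no bound on depth or width. It would be useful to know what the smaller fiber costs in these resources.

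%============================================
\appendix
\section{Proof of Reduction Theorem}\label{app:reduction}

In this appendix $G$ is general. We use the Stone--Weierstrass theorem in the following form: on a compact Hausdorff space, a continuous function lies in the closure of a unital algebra of continuous real functions if it agrees at any two points where all members of the algebra agree.

\subsection{Properties of Features}

For a lifted space $X$, put $\cC_*(X)=\R+\cC_0(X)$. We identify functions on $G/K$ with right $K$-invariant functions on $G$. For a compactly supported signed measure $\mu$ on $G$, let
\[
R(\mu)u(g)=\int_G u(ga)\,d\mu(a).
\]
This operator is bounded on $\cC_*(G)$, and $R(\mu)R(\mu')=R(\mu*\mu')$. Let $m_K$ be the Haar probability measure of $K$, and regard a continuous compactly supported function $k\in\cC_c(G)$ as a density for the left Haar measure. The convolutions from $G/K$ to $G/K'$ are exactly the restrictions of the operators $R(m_{K'}*k)$. In particular, a composition of convolutions is a convolution.

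If probability measures $\mu_j$ supported in a fixed compact set converge weakly to a point mass $\delta_a$, then
\begin{equation}\label{eq:strong}
R(\mu_j)\to R(\delta_a)\quad\text{uniformly on compact subsets of }\cC_*(G).
\end{equation}
Indeed, right translation is strongly continuous on $\cC_*(G)$, and these operators have norm one.

Fix a set of fibers, and call the corresponding lifted spaces \emph{allowed}. A \emph{feature} on a lifted space $X$ is a map $u:\cC_0(\cS)\to\cC_*(X)$ which, on each compact set of inputs, is a uniform limit of CNNs with allowed hidden spaces. Features are continuous and equivariant. A limit of features, uniform on compact sets of inputs, is a feature.

\begin{lem}\label{lem:features}
\begin{enumerate}
\item[(i)] The input, pulled back to any lifted space, is a feature.
\item[(ii)] If $u_1,\dots,u_p$ are features on allowed spaces, then $b+\sum_iR(m_{K'}*\mu_i)u_i$ is a feature on $G/K'$, for all $b\in\R$ and compactly supported $\mu_i$.
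\item[(iii)] If $u_1,\dots,u_p$ are features on the same allowed space and $\psi:\R^p\to\R$ is continuous, then $\psi(u_1,\dots,u_p)$ is a feature.
\end{enumerate}
\end{lem}

\begin{proof}
Fix a compact set of inputs, and let $k\in\cC_c(G)$ run through an approximate identity. Part (i) follows from $R(m_K*k)x\to x$.

Let $\Phi_1,\dots,\Phi_p$ be CNNs of equal depth with outputs on an allowed space $G/K$. Their values are bounded on the given inputs. By \cite{leshno}, $\psi$ is uniformly approximated on bounded sets by sums $\sum_jc_j\rho(\langle a_j,\cdot\rangle+b_j)$. Run the networks in parallel, absorb the affine forms into the last layer, apply $\rho$, and add a layer with convolutions $c_jR(m_K*k)$. By \eqref{eq:strong}, this gives a CNN that approximates $\psi(\Phi_1,\dots,\Phi_p)$ and is one layer deeper.

Taking $\psi=\mathrm{id}$ shows that finitely many features on allowed spaces can be approximated by CNNs of equal depth. This proves (iii). For (ii), equalize the depths, replace $\mu_i$ by $\mu_i*k$, and absorb the resulting convolutions into the last layer.
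\end{proof}

\subsection{Products of Samples}

\begin{lem}[Chain Lemma]\label{lem:chain}
Let $H/K$ be complete, $H'\leqslant H$ closed, and $s_1,\dots,s_N\in\cS$. The map
\[
I(x_1,\dots,x_N)(g)=\int_{H'}\prod_{i=1}^N x_i(ghs_i)\,dh
\]
is a limit, uniformly on compact subsets of $\cC_*(\cS)^N$, of finite sums of maps
\begin{equation}\label{eq:chain}
(x_1,\dots,x_N)\mapsto C_1\big[x_1\cdot C_2[x_2\cdots C_N[x_N]\cdots]\big].
\end{equation}
Here $C_1$ is a convolution from $G/K$ to $G/H'$, and the other $C_i$ are convolutions from $G/K$ to itself.
\end{lem}

\begin{proof}
Choose $a_i\in G$ with $a_1\cdots a_iH=s_i$, and let $M_i$ be multiplication by $x_i$. Then
\[
I=R(m_{H'})\,R(\delta_{a_1})M_1\,R(\delta_{a_2})M_2\cdots R(\delta_{a_N})M_N\,1 .
\]
Replace each $\delta_{a_i}$ by $k_i*\chi$. Here $k_i\in\cC_c(G)$ is a probability density concentrating at $a_i$, and $\chi$ is a probability density on $H$ that concentrates at the identity and is a finite sum of matrix coefficients. Such $\chi$ exist by the Peter--Weyl theorem: approximate the square root of a bump function, then square and normalize. By \eqref{eq:strong}, the resulting multilinear maps converge to $I$ pointwise. They have norm at most one, so the convergence is uniform on compact sets.

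Under convolution, the complex matrix coefficients of $H$ span a direct sum of full matrix algebras, one for each irreducible representation. By completeness, $m_K$ acts as a nonzero element in each of them. Matrix algebras are simple, so there is a finite decomposition
\[
\chi=\sum_j\alpha_j*m_K*\beta_j,\qquad \alpha_j,\beta_j\in\cC(H).
\]
Taking real parts, we may assume that $\alpha_j$ and $\beta_j$ are real. Since $x_i$ is right $H$-invariant, $M_i$ commutes with $R(m_K*\beta_j)$. Therefore
\[
R(k_i*\chi)M_i=\sum_jR(k_i*\alpha_j)\,M_i\,R(m_K*\beta_j).
\]
Substitute this for each $i$ and expand. Every term is a constant times a map \eqref{eq:chain}, with $C_1=R(m_{H'}*k_1*\alpha_{j_1})$ and $C_i=R(m_K*\beta_{j_{i-1}}*k_i*\alpha_{j_i})$ for $i\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Let $\cT=G/H'$, and let $F$ and $E$ be given. Let $G^+$ be the one-point compactification of $G$, or $G$ itself if it is compact. The functions
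\[
f_s(x,g)=x(gs)\quad(s\in\cS),\qquad f(x,g)=F[x](gH')=F[g^{-1}\cdot x](H')
\]
extend continuously to $E\times G^+$, with value $0$ at infinity. The values of all $f_s$ determine $g^{-1}\cdot x$, which we interpret as $0$ when $g=\infty$. If $G$ is not compact, then $F[0]$ is a constant in $\cC_0(\cT)$ and hence zero. So the values of the $f_s$ determine the value of $f$, and $f$ is a uniform limit of polynomials in the $f_s$.

Averaging over $H'$ on the right leaves $f$ unchanged. Hence $F$ is, on $E$, a uniform limit of linear combinations of constants and maps $x\mapsto I(x,\dots,x)$. By Lemmas~\ref{lem:features} and~\ref{lem:chain}, these combinations are features for the single fiber $H/K$.
\end{proof}

%--------------------------------------------
\section{Proof of Universality in Even Dimension}\label{app:even}

\subsection{Representations of Orthogonal Groups}\label{app:rep}

Let $d=2m+2$ with $m\ge1$. Fix orthonormal vectors $z_1,z_2$ spanning a plane $P$, and put
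\[
H_1=\SO(z_1^\perp)\cong\SO(2m+1),\qquad H_0=\SO(P^\perp)\cong\SO(2m).
\]
We write $\nu$, $\sigma$ and $\kappa$ for highest weights of $\SO(d)$, $H_1$ and $H_0$, respectively, and $\bar\kappa$ for $\kappa$ with the sign of its last entry reversed. Let $\Lambda\in\so(d)$ generate the rotations of $P$. We use three classical facts; see \cite{gt} and \cite[Ch.~18]{vk} for (R1) and (R3), and \cite{kramer} for (R2).

\begin{enumerate}
\item[(R1)] Restriction along $\SO(d)\supset H_1\supset H_0$ is multiplicity free at each step. The representation $\sigma$ occurs in $\nu$, written $\sigma\prec\nu$, exactly when $\nu_1\ge\sigma_1\ge\nu_2\ge\dots\ge\sigma_m\ge|\nu_{m+1}|$. Likewise $\kappa\prec\sigma$ exactly when $\sigma_1\ge\kappa_1\ge\sigma_2\ge\dots\ge\sigma_m\ge|\kappa_m|$. We denote the corresponding subspaces by $V_{\sigma,\kappa}\subset V_\sigma$.
\item[(R2)] The representation of $\SO(2k)$ with highest weight $\lambda$ has a nonzero $\UU(k)$-fixed vector exactly when $\lambda_1=\lambda_2$, $\lambda_3=\lambda_4,\dots$, where the last condition reads $\lambda_k=0$ for odd $k$ and $\lambda_{k-1}=\pm\lambda_k$ for even $k$. The sign is fixed by the choice of $\UU(k)$. The fixed vector is unique up to a scalar.
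\item[(R3)] In the representation $\nu$, let $\kappa\prec\sigma\prec\nu$ and $\kappa\prec\sigma'\prec\nu$. If $\sigma$ and $\sigma'$ are \emph{adjacent}, meaning that they differ by one in a single entry, then the component $V_{\sigma,\kappa}\to V_{\sigma',\kappa}$ of $\Lambda$ is nonzero. If $\sigma=\sigma'$ and $\nu_{m+1}\kappa_m\ne0$, this component is a nonzero scalar, which changes sign when $\kappa$ is replaced by $\bar\kappa$.
\end{enumerate}

Fact (R3) is read off from the Gelfand--Tsetlin product formulas for the matrix of $\Lambda$.

\begin{proof}[Proof of Proposition~\ref{prp:model}]
By (R1) and (R2), exactly one $\kappa\prec\sigma$ has a nonzero $\UU(m)$-fixed vector, namely $\kappa(\sigma)=(\sigma_2,\sigma_2,\sigma_4,\sigma_4,\dots)$. Its last entry is $0$ for odd $m$ and $\pm\sigma_m$ for even $m$.
\end{proof}

From here on, functions on fibers are complex-valued. Extending $z_1$ to a unitary basis shows that $H_1$ acts transitively on $Y_+$. A point $J_0$ with $J_0z_1=z_2$ has stabilizer $\UU(m)\subset H_0$. Hence $L^2(Y_+)=\bigoplus_\sigma V_\sigma$, with each $\sigma$ occurring once. By (R1) and (R2), $V_\sigma$ lies in the $\SO(d)$-component
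\[
\nu(\sigma)=(\sigma_1,\sigma_1,\sigma_3,\sigma_3,\dots),
\]
whose last entry is $0$ for even $m$ and $\pm\sigma_m$ for odd $m$. Thus $\nu(\sigma)$ depends only on the odd-indexed entries of $\sigma$, and $\kappa(\sigma)$ only on the even-indexed entries.

The space $V^N=\bigoplus_{\sigma_1\le N}V_\sigma$ is finite-dimensional and $\SO(d)$-invariant. Let $\Pi_\sigma$ and $\Pi^N$ be the orthogonal projections onto $V_\sigma$ and $V^N$, and let $M$ be multiplication by
\[
\eta(J)=\langle Jz_1,z_2\rangle .
\]

\begin{lem}[Generation Lemma]\label{lem:generation}
The operators $\Pi_\sigma$, $\Lambda$ and $\Pi^NM$ generate the algebra of all $H_0$-equivariant operators on $V^N$.
\end{lem}

\begin{proof}
Call $(\sigma,\sigma';\kappa)$ \emph{linked} if $\kappa\prec\sigma$, $\kappa\prec\sigma'$, and either $\sigma,\sigma'$ are adjacent, or $\sigma=\sigma'$ and $\kappa_m\ne0$.

\emph{Step 1.} Let $W=z_1^\perp\otimes\CC$. Its weights have multiplicity one, so $V_{\sigma'}$ occurs at most once in $W\otimes V_\sigma$. Let $A_{\sigma'\sigma}v$ be the component of $z_2\otimes v$ in this copy of $V_{\sigma'}$. The map $A_{\sigma'\sigma}$ is $H_0$-equivariant. We claim that it is injective on $V_{\sigma,\kappa}$ for every linked triple.

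The weight
\[
\nu=\big(\max(\sigma_1,\sigma_1'),\dots,\max(\sigma_m,\sigma_m'),\min(\sigma_m,\sigma_m')\big)
\]
satisfies $\sigma,\sigma'\prec\nu$, and $\nu_{m+1}\ne0$ if $\sigma=\sigma'$. In this representation, let $z_1\wedge w\in\so(d)$ act on $v\in V_\sigma$ and project to $V_{\sigma'}$. This defines an $H_1$-map $W\otimes V_\sigma\to V_{\sigma'}$. Taking $w=z_2$, we see that the component $V_\sigma\to V_{\sigma'}$ of $\Lambda$ is a multiple of $A_{\sigma'\sigma}$. Now (R3) and Schur's lemma give the claim. They also show that $A_{\sigma\sigma}$ acts on $V_{\sigma,\kappa}$ and $V_{\sigma,\bar\kappa}$ by opposite scalars.

\emph{Step 2.} We show that for every linked triple, one of $\Lambda$ and $M$ has a nonzero component $V_{\sigma,\kappa}\to V_{\sigma',\kappa}$ in $L^2(Y_+)$, and that for $\sigma=\sigma'$ this scalar changes sign with $\kappa_m$.

Suppose that $\sigma,\sigma'$ differ in an even-indexed entry, or that $\sigma=\sigma'$ and $m$ is odd. Then $\nu(\sigma)=\nu(\sigma')$, and in the second case its last entry is $\pm\sigma_m\ne0$. So (R3) applies to $\Lambda$.

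Otherwise $\sigma,\sigma'$ differ in an odd-indexed entry, or $\sigma=\sigma'$ and $m$ is even. Then $\kappa(\sigma)=\kappa(\sigma')$, and $(\sigma,\sigma';\kappa(\sigma))$ is linked. Let $k_\sigma\in V_{\sigma,\kappa(\sigma)}$ be a $\UU(m)$-fixed unit vector. By Step 1, $A_{\sigma'\sigma}k_\sigma$ is a nonzero $\UU(m)$-fixed vector, so it equals $c\,k_{\sigma'}$ with $c\ne0$. On $Y_+=H_1/\UU(m)$, the copy of $V_\sigma$ consists of the functions $f_v(g)=\langle v,gk_\sigma\rangle$, and $\eta(g)=\langle z_2,gz_2\rangle$. Thus
\[
(\eta f_v)(g)=\langle z_2\otimes v,\ g(z_2\otimes k_\sigma)\rangle,
\qquad\text{and so}\qquad
\Pi_{\sigma'}Mf_v=\bar c\,f_{A_{\sigma'\sigma}v}.
\]
Step 1, applied to $(\sigma,\sigma';\kappa)$, now gives the assertion for $M$.

\emph{Step 3.} The generators commute with $H_0$, so they act on the multiplicity space of each $\kappa$ in $V^N$. The projections $\Pi_\sigma$ split this space into lines, indexed by the $\sigma$ with $\kappa\prec\sigma$ and $\sigma_1\le N$. This index set is a product of integer intervals and is therefore connected under adjacency. By Step 2, each nonzero multiplicity space is an irreducible module for the generated algebra.

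The least element of the index set is $(\kappa_1,\dots,\kappa_{m-1},|\kappa_m|)$. So the modules of two distinct weights can be isomorphic only if these are $\kappa$ and $\bar\kappa$ with $\kappa_m\ne0$. In that case, by Step 2, one of $\Pi_\sigma\Lambda\Pi_\sigma$ and $\Pi_\sigma M\Pi_\sigma$ has different traces on them. The modules are thus pairwise non-isomorphic. By the density theorem, the generated algebra is the product of their full endomorphism algebras, which is the algebra of all $H_0$-equivariant operators.
\end{proof}

\subsection{Steering a Kernel by a Gradient}

We now allow the four fibers of Theorem~\ref{thm:even}, each with its invariant probability measure. A complex-valued map is a feature if its real and imaginary parts are. Features on $\R^d$ are called \emph{scalar}. By Lemma~\ref{lem:features}(ii), features are preserved by pulling back from $\R^d$, by averaging over the fiber, and by taking spherical means. They are also preserved by convolutions whose kernels decrease rapidly in the displacement, since these are norm limits of their radial truncations.

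Put $\gamma_t(s)=e^{-|s|^2/2t}$. Let $\cG$ be the real span of the scalar features $x\mapsto\gamma_t*(\psi\circ x)$, where $t>0$ and $\psi:\R\to\R$ is continuous with $\psi(0)=0$. For $h\in\cG$, the function $h[x]$ is real analytic, and its Hessian is bounded uniformly over $x$ in a compact set.

The next lemma adapts the usual way of recovering the symbol of an operator from oscillating test functions.

\begin{lem}[Steering Lemma]\label{lem:steer}
Let $Y,Y'$ be allowed fibers, and let $\theta$ be a smooth, compactly supported, $\SO(d)$-invariant function on $\R^d\times Y\times Y'$. If $h\in\cG$ and $v$ is a feature on $\R^d\times Y'$, then
\[
u[x](s,y)=\int_{Y'}\theta\big(\nabla h[x](s),y,y'\big)\,v[x](s,y')\,dy'
\]
is a feature on $\R^d\times Y$.
\end{lem}

\begin{proof}
By Fourier inversion, $\theta(\xi,y,y')=\int k(w,y,y')e^{i\langle\xi,w\rangle}dw$, where $k$ is continuous, $\SO(d)$-invariant and rapidly decreasing in $w$. For $\lambda>0$, suppressing $x$, put
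\[
u_\lambda(s,y)=e^{-i\lambda h(s)}\iint k(w,y,y')\,e^{i\lambda h(s+w/\lambda)}\,v(s+w/\lambda,y')\,dw\,dy' .
\]
This is a pointwise product, followed by a convolution and another product, so it is a feature. Let $x$ range over a compact set. Then
\[
\big|\lambda\big(h(s+w/\lambda)-h(s)\big)-\langle\nabla h(s),w\rangle\big|\le C|w|^2/\lambda
\]
with $C$ independent of $x$ and $s$. The functions $v[x]$ form a compact subset of $\cC_*(\R^d\times Y')$, so they are uniformly bounded and uniformly equicontinuous. Hence $u_\lambda\to u$ uniformly in $(x,s,y)$ as $\lambda\to\infty$.
\end{proof}

\subsection{Separation at Regular Points}

Write $(x,s)\sim(x',s')$ if $u[x](s)=u[x'](s')$ for all scalar features $u$. By equivariance, $(x,s)\sim(g\cdot x,gs)$ for $g\in\SE(d)$. Call $s$ \emph{regular} for $x$ if the vectors $\nabla h[x](s)$, $h\in\cG$, span a space of dimension at least two.

\begin{prp}\label{prp:regular}
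If $s$ is regular for $x$ and $(x,s)\sim(x',s')$, then $x'=g\cdot x$ and $s'=gs$ for some $g\in\SE(d)$.
\end{prp}

\begin{proof}
Choose $h_1,h_2\in\cG$ whose gradients $z_1,z_2$ at $(x,s)$ are orthonormal. Lemma~\ref{lem:steer}, with one-point fibers and $v=1$, shows that $|\nabla h[x](s)|=|\nabla h[x'](s')|$ for all $h\in\cG$. By polarization, the gradients of $h_1,h_2$ at $(x',s')$ are also orthonormal. After applying rigid motions we may assume that $s=s'=0$ and that both pairs of gradients equal $(z_1,z_2)$. We use the notation of Appendix~\ref{app:rep}.

For an allowed fiber $Y$, let $\cV(Y)\subset\cC(Y)^2$ be the uniform closure of the set of pairs
\[
\big(v[x](0,\cdot),\ v[x'](0,\cdot)\big),\qquad v\text{ a feature on }\R^d\times Y .
\]
It is an algebra containing the constants. The two entries of any pair in $\cV(Y)$ have the same mean, because the fiber average of a feature is a scalar feature. Operators act on pairs entrywise.

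\emph{Step 1. Let $z\in P$ be a unit vector. Every bounded operator $B:\cC(Y')\to\cC(Y)$ commuting with $\SO(z^\perp)$ maps $\cV(Y')$ into $\cV(Y)$.}

Let $Q_j$ be the action of a conjugation-invariant approximate identity of $\SO(d)$ consisting of finite sums of matrix coefficients. Then $Q_jBQ_j\to B$ strongly, and $Q_jBQ_j$ has a smooth kernel $\theta_0(y,y')$ invariant under $\SO(z^\perp)$. Choose a smooth $\phi$ with compact support in $(0,\infty)$ and $\phi(1)=1$. The formula
\[
\theta(r\,gz,gy,gy')=\phi(r)\,\theta_0(y,y'),\qquad r\ge0,\ g\in\SO(d),
\]
defines a function as in Lemma~\ref{lem:steer}. Apply that lemma with the combination of $h_1,h_2$ whose gradient is $z$ for both inputs.

We record three consequences.
\begin{itemize}
\item The reflection in $z^\perp$ commutes with $\SO(z^\perp)$. It acts on $S^{d-1}$, and by conjugation it exchanges $Y_+$ and $Y_-$. Every rotation $q$ of $P$ is a product of two such reflections, so $q$ preserves $\cV(S^{d-1})$ and $\cV(Y_+)$.
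\item Multiplication by $e\mapsto\langle e,z_2\rangle$ on $S^{d-1}$ commutes with $\SO(z_2^\perp)$, and pullback along $J\mapsto Jz_1$ commutes with $H_1$. Hence $(\eta,\eta)\in\cV(Y_+)$.
\item For $r\ge0$, the map $x\mapsto((s,e)\mapsto x(s+re))$ is a feature on $\R^d\times S^{d-1}$, by Lemma~\ref{lem:features}(ii) with the point mass at a translation. Rotate by $q$, and pull back along $J\mapsto(\cos\alpha)z_1+(\sin\alpha)Jz_1$. It follows that for all $a,b\in\R$, the algebra $\cV(Y_+)$ contains the pair
\begin{equation}\label{eq:samples}
J\mapsto x\big(q(az_1+bJz_1)\big),\qquad J\mapsto x'\big(q(az_1+bJz_1)\big).
\end{equation}
\end{itemize}

\emph{Step 2. Every bounded $H_0$-equivariant operator $B$ on $\cC(Y_+)$ preserves $\cV(Y_+)$.}

By Step 1, this holds for $\Pi_\sigma$, for $M$, and for the rotations of $P$. Differentiating the rotations on $V^N$, it holds for $\Lambda\Pi^N$. For large $N$ we have $Q_jBQ_j=\Pi^NQ_jBQ_j\Pi^N$, so Lemma~\ref{lem:generation} gives the assertion for $Q_jBQ_j$. Now let $j\to\infty$.

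\emph{Step 3.} Let $Z=\{J\in Y_+:\eta(J)=0\}$. For $J\in Z$, the vectors $z_1,Jz_1,z_2,Jz_2$ are orthonormal. Extending them to a basis adapted to $J$ shows that $H_0$ acts transitively on $Z$, with stabilizer $\UU(m-1)$. The map $J\mapsto Jz_1$ exhibits $Z$ as a lifted space for the group $H_0$ acting on the unit sphere of $P^\perp$. Its fiber is $\SO(2m-1)/\UU(m-1)$, which is complete by Proposition~\ref{prp:model} (trivially so when $m=1$).

Let $\cV|_Z$ be the algebra of restrictions to $Z$ of the pairs in $\cV(Y_+)$. An invariant tubular neighborhood of $Z$ and a cutoff give a bounded $H_0$-equivariant extension operator $\cC(Z)\to\cC(Y_+)$. Applying Step 2 to restriction, followed by a convolution and then extension, shows that $\cV|_Z$ is preserved by all $H_0$-convolutions on $Z$. Applying Step 2 to the operator that replaces a function by its mean over $Z$ shows that the two entries of any pair in $\cV|_Z$ have the same mean.

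On $Z$, the vector $Jz_1$ lies in $P^\perp$ and is fixed by $q$. By \eqref{eq:samples}, $\cV|_Z$ therefore contains the pullback of the pair
\[
e\mapsto x(p+be),\qquad e\mapsto x'(p+be)
\]
of functions on the unit sphere of $P^\perp$, for all $p\in P$ and $b\in\R$. It thus contains every chain \eqref{eq:chain} formed from such pairs.

Given $s_1,\dots,s_N\in\R^d$, write $s_i=p_i+b_ie_i$ with $p_i\in P$ and unit vectors $e_i\in P^\perp$. Apply Lemma~\ref{lem:chain} to the group $H_0$, the points $e_i$ and $H'=K=\UU(m-1)$, and take means over $Z$. We obtain
\[
\int_{H_0}\prod_ix(gs_i)\,dg=\int_{H_0}\prod_ix'(gs_i)\,dg .
\]
So every polynomial in point evaluations has the same mean on the compact orbits $H_0\cdot x$ and $H_0\cdot x'$. If these orbits were disjoint, such a polynomial could approximate $0$ on one and $1$ on the other. Hence they coincide.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:even}}

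Suppose that $(x,0)\sim(x',0)$. We show that $x'\in\SO(d)\cdot x$.

First we claim that
\begin{equation}\label{eq:match}
\text{for every $s$ there is $s'$ with $|s'|=|s|$ and }(x,s)\sim(x',s').
\end{equation}
Let $u=(u_1,\dots,u_p)$ be real scalar features. For continuous $\psi$, the spherical mean of $\psi(u)$ at radius $|s|$ is a scalar feature. So $u[x]$ and $u[x']$ have the same distribution on the sphere of radius $|s|$ about $0$, and hence the same image there. The set of $s'$ on this sphere with $u[x'](s')=u[x](s)$ is therefore nonempty and closed. Compactness of the sphere gives \eqref{eq:match}.

\emph{Case 1: $x$ has a regular point.} The Gram determinant of some two gradients is then a nonzero analytic function, so regular points are dense. Take regular points $s_j\to0$. By \eqref{eq:match} and Proposition~\ref{prp:regular}, there are $g_j\in\SE(d)$ with $g_j\cdot x=x'$ and $|g_js_j|=|s_j|$. A subsequence converges to some $g\in\SO(d)$, and $g\cdot x=x'$.

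\emph{Case 2: $x$ has no regular point.} We show that $x$ is radial about some point $c$. This is clear for $x=0$. Otherwise choose $\psi\ge0$, vanishing near $0$, such that $f=\psi\circ x$ is nonzero. Then $f$ has compact support. With $c$ its centroid,
\[
t\,\nabla(\gamma_t*f)(s)=\int(w-s)\gamma_t(s-w)f(w)\,dw\ \longrightarrow\ (c-s)\int f\qquad(t\to\infty).
\]
Since no point is regular, $\nabla h[x](s)\wedge(c-s)=0$ for all $h\in\cG$ and all $s$. In particular every $\gamma_t*x$ is radial about $c$. Normalizing and letting $t\to0$, so is $x$.

By \eqref{eq:match}, there is $c'$ with $|c'|=|c|$ and $(x,c)\sim(x',c')$. At every radius, the spherical means of $x'$ and $(x')^2$ about $c'$ equal those of $x$ and $x^2$ about $c$. So $x'$ has zero variance on each sphere about $c'$, and has the same radial profile as $x$. Any rotation taking $c$ to $c'$ takes $x$ to $x'$.

Finally, let $F$ and $E$ be given. The real scalar features form a unital algebra of continuous functions on the compact space $E\times(\R^d\cup\{\infty\})$. The function $(x,s)\mapsto F[x](s)$ is continuous on this space and vanishes at infinity. If all features agree at $(x,s)$ and $(x',s')$ with $s,s'$ finite, then the two pairs differ by a rigid motion, by what we have just shown. Hence $F[x](s)=F[x'](s')$. If all features agree at $(x,s)$ and $(x',\infty)$, then $(\gamma_1*x^2)(s)=0$. So $x=0$, and $F[x](s)=0$ because $F[0]$ is a constant in $\cC_0(\R^d)$. The Stone--Weierstrass theorem completes the proof. \qed

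%--------------------------------------------
\section{Proof of the Lower Bound}\label{app:lower}

\subsection{Large Subgroups}

For a subspace $U\subset\R^d$, let $\OO(U)$ and $\SO(U)$ act trivially on $U^\perp$. Call a closed subgroup $K\leqslant\SO(d)$, and its fiber, \emph{reflective} if $K$ preserves a subspace $U$ with
\[
\SO(U)\subset K,\qquad 2\dim U\ge d+2 .
\]
The one-point fiber is reflective for $d\ge2$, and $S^{d-1}$ is reflective for $d\ge4$.

\begin{lem}\label{lem:large}
Let $d\ge3$, $d\notin\{7,9\}$ and $n=\lfloor d/2\rfloor$. If $K\leqslant\SO(d)$ is closed and $\dim K>n^2$, then either $K$ is reflective, or $d=8$ and $K$ contains $\mathrm{Spin}(7)$ in its spin representation.
\end{lem}

\begin{proof}
The Lie algebra $\fk$ of $K$ has rank at most $n$. Hence it has a simple ideal $\fs$ for which the integer $\ell=\dim\fs/\operatorname{rank}\fs$ is at least $n+1$. In particular $d<2\ell$. By the classification of compact simple Lie algebras and Weyl's dimension formula, the nontrivial irreducible real representations $U$ with $\dim U<2\ell$ are, up to automorphisms of $\fs$, those in the following table. The last row is the centralizer $\mathfrak c$ of $\fs$ in $\so(U)$.
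\begin{center}
\begin{tabular}{lccccccc}
\toprule
$\fs$ & $\so(p)$ & $\su(k)$ & $\mathfrak{sp}(k)$ & $\so(3)$ & $\so(9)$ & $\mathfrak g_2$ & $\so(7)$\\
 & $p=3$ or $p\ge5$ & $k\ge2$ & $k\ge2$ & & & &\\
\midrule
$\dim U$ & $p$ & $2k$ & $4k$ & 5 & 16 & 7 & 8\\
$\ell$ & $p$ or $p-1$ & $k+1$ & $2k+1$ & 3 & 9 & 7 & 7\\
$\mathfrak c$ & 0 & $\mathfrak u(1)$; $\su(2)$ if $k=2$ & $\su(2)$ & 0 & 0 & 0 & 0\\
\bottomrule
\end{tabular}
\end{center}
In every case $\dim U\ge\ell>d/2$. So $\R^d$ has exactly one nontrivial summand $U$ under $\fs$, and
\[
\fk\subset\fs\oplus\mathfrak c\oplus\so(U^\perp).
\]

In the first column, $\SO(U)\subset K$ and $p\ge n+1$. If $d=2n+1$ and $p=n+1$, then $\dim\fk\le\binom{n+1}2+\binom n2=n^2$, which is excluded. So $2p\ge d+2$. For $g\in K$, the simple ideal $\so(gU)$ of $\fk$ either equals $\so(U)$ or commutes with it. The latter would give $gU\subset U^\perp$, which is impossible by dimension. Hence $K$ is reflective.

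In the second to fifth columns, $\dim U\ge2\ell-2\ge2n$, so $n=\ell-1$ and $\dim U^\perp\le1$. The resulting bounds on $\dim\fk$ are $k^2$ (for $k\ge3$), $2k^2+k+3$, $3$ and $36$. None exceeds $n^2$. There remains $\su(2)$ on $\R^4$, with $d\in\{4,5\}$. Here $\fk\subset\so(U)\cong\so(4)$, and $\dim\fk>4$ forces equality. So $K$ is reflective.

In the last two columns $d\le13$, and the bounds on $\dim\fk$ are $14+\binom{d-7}2$ and $21+\binom{d-8}2$. The first exceeds $n^2$ only for $d=7$, and the second only for $d=8,9$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Step 1. A CNN with reflective fibers is $\mathrm E(d)$-equivariant.}

Let $K$ be reflective with subspace $U$. Since $K$ normalizes $\OO(U)$, the product $\widetilde K=K\cdot\OO(U)$ is a group, and $\widetilde K\cap\SO(d)=K$. Thus $\SO(d)/K=\OO(d)/\widetilde K$, and the action on the fiber extends to $\OO(d)$. The point $y=gK$ is fixed by $\OO(U_y)$, where $U_y=gU$. The invariant probability measure on the fiber is unique, so $\OO(d)$ preserves it. In this way $\mathrm E(d)$ acts on every space of the network and preserves its measure.

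Take points $(s,y)$ and $(s',y')$ in two of these spaces. As $\dim(U_y\cap U_{y'})\ge2$, this intersection contains a unit vector $e$ orthogonal to $s-s'$. The reflection in the hyperplane $s+e^\perp$ fixes both points. So the orbits of this pair under $\mathrm E(d)$ and $\SE(d)$ coincide. Every $\SE(d)$-invariant kernel is therefore $\mathrm E(d)$-invariant, and every layer is $\mathrm E(d)$-equivariant.

\emph{Step 2. Non-reflective fibers can be removed.}

Let all hidden fibers have dimension less than $D_d$. For $d=2$ they are points. For $d\notin\{2,4\}$ their stabilizers have dimension greater than $n^2$, so Lemma~\ref{lem:large} applies. Only $d=4$ and $d=8$ need a further argument. Note that a reflective fiber with $\dim U=p$ has dimension at least $p(d-p)$.

For $d=4$, the stabilizers have dimension at least $4$. A subalgebra of $\so(4)=\su(2)\oplus\su(2)$ of this size contains one of the two factors. So each stabilizer is transitive on $S^3$. Equivalently, the stabilizer of any vector is transitive on each fiber. The only reflective fiber of dimension less than $3$ is a point.

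For $d=8$, the group $\mathrm{Spin}(7)$ is transitive on orthonormal pairs in $\R^8$. So the pointwise stabilizer of any plane is transitive on each non-reflective fiber. A reflective fiber of dimension less than $12$ has $\dim U\ge7$.

In both cases, if $y'$ lies in a reflective fiber and $w\in\R^d$, then $\SO(U_{y'}\cap w^\perp)$ fixes $y'$ and $w$ and is transitive on each non-reflective fiber $Y$. Take $w=s-s'$. It follows that an invariant kernel $v((s,y),(s',y'))$ from a reflective fiber to $Y$ does not depend on $y$.

We now proceed layer by layer. If all channels of a layer have reflective fibers, then each channel of the next layer with a non-reflective fiber is constant along that fiber, and remains so after $\rho$. Replace it by a channel on $\R^d$, integrating its outgoing kernels over the fiber. This does not change the map computed by the network. At the end all fibers are reflective, and Step 1 applies.

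\emph{Step 3. A map that cannot be approximated.}

With $\gamma(s)=e^{-|s|^2/2}$, define
\[
F[x]=\det\big(\nabla(\gamma*\tanh x),\ \nabla(\gamma*\tanh^2x),\ \dots,\ \nabla(\gamma*\tanh^dx)\big).
\]
The entries vanish at infinity, and they are bounded and Lipschitz as functions of $x$. So $F$ is a Lipschitz map from $\cC_0(\R^d)$ to itself. It is $\SE(d)$-equivariant, and $F[r\cdot x]=-r\cdot F[x]$ for every reflection $r$.

Let $e_1,\dots,e_d$ be the standard basis. Let $b$ be a nonzero continuous radial function with $0\le b\le1$, supported in the ball of radius $1/2$, and let $c_1,\dots,c_d\in(0,1)$ be distinct. Define $x_0$ by $\tanh x_0=\sum_jc_j\,b(\cdot-e_j)$. The bumps have disjoint supports, so
\[
\nabla(\gamma*\tanh^kx_0)(0)=\beta_k\sum_jc_j^k\,e_j,
\qquad \beta_k=\int w_1\gamma(w)\,b(w-e_1)^k\,dw>0 .
\]
By the Vandermonde determinant, $F[x_0](0)\ne0$. Put $E=\{x_0,r\cdot x_0\}$. For an $\mathrm E(d)$-equivariant $\Phi$, the errors at these two inputs are $\|F[x_0]-\Phi[x_0]\|_\infty$ and $\|F[x_0]+\Phi[x_0]\|_\infty$. One of them is at least $\|F[x_0]\|_\infty=\|F[r\cdot x_0]\|_\infty$. \qed

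\subsection{Proof of Corollary~\ref{cor:curved}}

Here $\tau(d)=(d^2-1)/4$. Sufficiency follows from Proposition~\ref{prp:model} and Theorem~\ref{thm:reduction}.

Below this dimension all fibers are reflective by Lemma~\ref{lem:large}. As in Step 1, the action on each lifted space extends to the full isometry group, and a point $y$ above $s$ determines a subspace $U_y$ of the tangent space at $s$. Given $y$ above $s$ and $y'$ above $s'$, identify the two tangent spaces by parallel transport along a geodesic from $s$ to $s'$. Choose a unit vector $e\in U_y\cap U_{y'}$ orthogonal to the geodesic. The reflection in the totally geodesic hypersurface through $s$ normal to $e$ fixes the geodesic pointwise, so it commutes with this parallel transport. It therefore fixes $y$ and $y'$, and every network commutes with reflections.

Step 3 applies with the following changes. Take the determinant in an oriented orthonormal frame. Take for $\gamma$ a smooth, compactly supported radial kernel whose radial derivative is negative at small positive distances. Center sufficiently small bumps at the points $\exp(\delta e_j)$, for a small $\delta>0$ and an orthonormal basis $e_j$ at the base point. \qed

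\end{document}
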